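# A Predetermined Step-Size Schedule Makes the Sigmoidic Algorithm Polynomial Once Artificial Variables Are Added: Application to the Transportation Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sigmoidic algorithm of Culioli and Protopopescu is gradient descent on a smoothed dual of a linear program with $m$ constraints. We show that it becomes a polynomial-time algorithm for approximating the optimum to a given number of digits if one adds one artificial constraint and $m+5$ artificial variables, and lets the step size follow a suitable positive sequence. The sequence is drawn at random in advance, from the size of the problem alone, and succeeds with probability exponentially close to one. The temperature is constant, there is no momentum or line search, and polynomially many digits suffice.

The result follows from a theorem on smooth convex functions on a cube. After one variable and one fixed convex penalty are added, gradient descent with predetermined steps needs a number of iterations polynomial in the dimension and in the logarithms of the smoothness constant and of the inverse accuracy. We also prove that unstable steps are indispensable. The construction encodes the ellipsoid method in the step sizes, and is not meant for practical use.

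## 1. INTRODUCTION

The polynomial algorithms of Khachiyan [1] and Karmarkar [2] maintain a changing metric, and so require linear algebra at every step. In 1988, Culioli and Protopopescu [3] proposed a method which requires none. Each primal variable responds to the current prices through a sigmoid, and each price moves in proportion to the violation of its constraint. They gave no bound on the number of iterations, but they suggested in closing that the non-linear behavior of such iterations, which includes bifurcations and chaos, might be turned into speed. How fast can this algorithm become if only its step size is varied?

The question now belongs to an active subject, since the algorithm is gradient descent on a smooth convex function. With a predetermined schedule containing long steps, gradient descent reaches an error of order $N^{-\log_2(1+\sqrt2)}$ in $N$ iterations [4] (see also [5]). This rate was recently shown to be optimal for predetermined schedules on the class of all smooth convex functions [6–8]. Even on quadratics, a fixed schedule needs a number of steps of the order of the square root of the condition number [9].

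For a linear program and accuracy $\delta$, smoothing gives about $\delta^{-1.58}$ iterations with the schedule of [4], and $\delta^{-1}$ with momentum [10]. Restarted first-order methods converge linearly, but at a rate governed by a constant which can be exponentially bad [11]. Large steps are also known to give considerable gains in logistic regression [12,13]. None of these results gives a polynomial algorithm for general linear programming.

We show that a predetermined schedule does give one, after a small modification of the problem which does not depend on its data. For a smooth convex function of $m$ variables, the modification consists of one more variable and an explicit convex penalty with $m+5$ terms. The penalty is negligible on the region where the solution is sought. A randomly drawn schedule then achieves error $\delta$ in a number of iterations polynomial in $m$ and $\log(1/\delta)$, with high probability (Theorem 1). The lower bounds above concern the unmodified function, so there is no contradiction, but they do not survive this one fixed change. For a linear program, the penalty is a set of artificial variables which leave the optimal solutions unchanged (Theorem 2). Stable steps need exponentially many iterations, whatever artificial variables are added (Section 4.2).

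The method of proof also marks the limits of the result. The step sizes form a program which uses the digits of the new variable as its memory, and this program runs the ellipsoid method. We therefore do not obtain a faster way to solve linear programs. Nor do we settle the question for the algorithm without artificial variables.

Several ideas are borrowed. Computing with the digits of a real state goes back to Moore [14] and to Siegelmann and Sontag [15]. The closest precedent we know is the theorem of Abbe and Sandon [16] that stochastic gradient descent can emulate any efficient learning algorithm. There the program is built into a large non-convex network. Here the objective is convex, the penalty contains no program, and only the step sizes carry one. We also use the ellipsoid method [17], accuracy certificates in the sense of [18], and successive approximation with dithering, as in analog-to-digital converters.

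Section 2 states and proves the results. Section 3 applies them to the Transportation Problem, and Section 4 gives two examples. The Appendix lists the step sizes.

## 2. THE SIGMOIDIC ALGORITHM WITH A STEP-SIZE SCHEDULE

### 2.1. The Linear-Programming Problem

Let $A$ be an $m\times n$ matrix with columns $a_i$. As in [3], a bound $X_i$ is given for each variable. We consider

$$v^*=\max\{c\cdot x:\ Ax=b,\ 0\le x_i\le X_i\}. \tag{1}$$

For a price vector $p$, put $y_i(p)=c_i-a_i\cdot p$. The dual function is

$$\Phi(p)=b\cdot p+\sum_i X_i\max\{y_i(p),0\}.$$

If (1) is feasible, then $\min\Phi=v^*$.

### 2.2. The Algorithm

Let $g(y)=1/(1+e^{-y})$ and $\phi_w(y)=w\ln(1+e^{y/w})$, so that $\phi_w'(y)=g(y/w)$. At temperature $T>0$, the sigmoidic algorithm is

$$x_i^{k+1}=X_i\,g\big(y_i(p^k)/T\big),\qquad p^{k+1}=p^k+\varepsilon_k\,(Ax^{k+1}-b). \tag{2}$$

In [3] the step $\varepsilon_k$ is a small constant. Iteration (2) is gradient descent on

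$$\Phi_T(p)=b\cdot p+\sum_iX_i\,\phi_T(y_i(p)).$$

We add one real variable $s$ and a penalty. Let $Q$ be a large power of two and let $W=Q^{m+7}$. Let $d_0=0$, let $d_1,\dots,d_m$ be the unit vectors, and let $d_{m+1}=-(1,\dots,1)$. Define

$$
\begin{aligned}
P(p,s)={}&W\phi_{1/Q^2}(-1-s)+QW\phi_{1/Q^2}(s-1)+W\phi_Q(s-Q^2)\\
&+\sum_{i=0}^{m+1}Q^{i+3}\,\phi_{1/Q^2}\big(s+d_i\cdot p-(i+1)Q\big).
\end{aligned}\tag{3}
$$

We call these terms the *left wall*, the *right wall*, the *ramp*, and the *switches* $0,\dots,m+1$. The function $P$ is smooth and convex, and depends only on $m$ and $Q$.

For a convex function $f$ of $p$, we study the iteration

$$(p^{k+1},s^{k+1})=(p^k,s^k)-\varepsilon_k\nabla(f+P)(p^k,s^k)+e^k,\qquad (p^0,s^0)=(0,-Q), \tag{4}$$

where $e^k$ represents rounding errors.

### 2.3. Analysis of the Algorithm

**Theorem 1.** *Let $1\le m\le L$ and $r\ge1$ be integers. From these three numbers alone, in time polynomial in $L+r$, one can compute $Q$ and $N$ and draw at random positive rational step sizes $\varepsilon_0,\dots,\varepsilon_{N-1}$ with the following property.*

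*Assume that:*

- *$f$ is convex and differentiable on the cube $[-8,8]^m$;*
- *on this cube, $\|\nabla f\|_\infty\le1$ and $\nabla f$ is $2^L$-Lipschitz in the Euclidean norm.*

*Then, with probability at least $1-2^{-r}$, the following hold for all errors with $\|e^k\|_\infty\le1/Q$:*

- *the iterates $p^k$ of (4) remain in $[-8,8]^m$;*
- *for every $q\in[-1,1]^m$,*
$$f(p^N)-f(q)\le\nabla f(p^N)\cdot(p^N-q)\le2^{-L}; \tag{5}$$
- *$|s^N|\le1/2$.*

*Moreover, $0\le P\le2^{-L}$ on $[-8,8]^m\times[-\tfrac12,\tfrac12]$.*

**Theorem 2.** *Let $1\le m\le L$ and $r\ge1$ be integers. From these numbers alone, in time polynomial in $L+r$, one can compute a temperature $T$, a starting point, a tolerance $\nu>0$, and the data of one artificial constraint and $m+5$ artificial variables, and draw at random positive step sizes $\varepsilon_0,\dots,\varepsilon_{N-1}$, with the following property.*

*Assume that:*

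- *problem (1) is feasible and has $m$ constraints and $n\le2^L$ variables;*
- *the entries of $A,b,c$ are real numbers of absolute value at most $2^L$, and $0<X_i\le2^L$;*
- *$\Phi$ has a minimizer $p^*$ with $\|p^*\|_\infty\le2^L$.*

*Then it follows that:*

- *the enlarged program has the same optimal solutions as (1), with the artificial variables equal to zero;*
- *with probability at least $1-2^{-r}$, algorithm (2) applied to the enlarged program, with errors of at most $\nu$ in each price at each iteration, ends with original components $p=p^N$ and $x=x^{N+1}$ satisfying*
$$\|Ax-b\|_1\le2^{-L},\qquad |c\cdot x-v^*|\le2^{-L},\qquad \Phi(p)-v^*\le2^{-L}. \tag{6}$$

The number of iterations depends on $n$ only through $\log n$. For integer data, the hypothesis on $p^*$ can be dropped and a single schedule serves all instances.

**Corollary.** *Fix $m\le L$. Consider all feasible problems (1) with $m$ constraints and at most $L$ variables, whose data $A,b,c,X$ are integers of absolute value at most $2^L$. There is one choice of temperature, starting point, artificial constraint, artificial variables and step sizes with which (2) achieves (6) on all of them, in a number of bit operations polynomial in $L$. Such a choice can be drawn in polynomial time, with probability at least $1-2^{-L}$.*

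**Proof of Theorem 1.**

We first show that (4) can execute the instructions of a small machine. We then program this machine.

#### The machine.

Its state is a pair $(p,z)\in\mathbb R^m\times\mathbb R$, initially $(0,0)$. We call $z$ the *register*. A program is a fixed list of instructions of three kinds, with rational constants:

- **Affine$(\alpha,\beta)$**, $\alpha\ne0$: replace $z$ by $\alpha z+\beta$.
- **Test$(i,\gamma)$**, $0\le i\le m+1$, $\gamma>0$: if $z+d_i\cdot p>0$, replace $(p,z)$ by $(p-\gamma d_i,\ z-\gamma)$.
- **Gradient**: replace $p$ by $p-\nabla f(p)$.

Let $\Omega\ge2^{4L+4}$ be a power of two such that all constants of the program satisfy $|\alpha|,|\beta|\le\Omega$ and $1/\Omega\le\gamma\le\Omega$. We call a run *regular* if $p\in[-2,5]^m$ and $|z|\le\Omega$ throughout, and if $|z+d_i\cdot p|\ge1/\Omega$ at every Test.

**Lemma 1.** *A program of $N_0$ instructions can be translated into $N\le4N_0+1$ positive step sizes, independent of $f$, such that the following holds if $Q\ge101N\Omega^{N+6}$. Whenever the run on $f$ is regular, the iterates $p^k$ of (4) stay in $[-8,8]^m$, and $(p^N,s^N)$ is within $\Omega^{-2}$, in each coordinate, of the final state $(p,z)$.*

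*Proof.* We first describe an ideal trajectory, in which small terms are neglected, and then bound these terms.

Between instructions, the ideal trajectory has the same $p$ as the machine and has $s=z-o$. The *offset* $o\in[Q,Q^{m+6}]$ is known in advance, and initially $o=Q$. At such a point the left wall pushes $s$ upward with force $W$, and all other terms of $P$ are off. Hence, for any $a\in[0,Q^2]$, the step

$$\varepsilon=(o+a)/W\le2/Q$$

brings $s$ to $z+a$. It moves $p$ by at most $2/Q$, which we neglect. We call this step "go to $a$".

*Affine$(-t,\beta)$ with $t>0$.* Go to $Q^2$, then take $\varepsilon=4(1+t)Q/W$. The right wall is on, and the ramp exerts the force $-Wg(z/Q)$. Replacing $g(z/Q)$ by $\frac12+\frac z{4Q}$, we obtain

$$s=Q^2+z-4(1+t)Q^2-2(1+t)Q-(1+t)z.$$

Thus $s=(-tz+\beta)-o'$, where

$$o'=(3+4t)Q^2+2(1+t)Q+\beta\in[Q,Q^3].$$

Since $|g(u)-\frac12-\frac u4|\le|u|^3$, the replacement costs at most $64\Omega^4/Q^2$ as long as $|z|\le2\Omega$. The switches have total weight at most $2Q^{m+4}$, so they contribute at most $16\Omega/Q^2$. The gradient of $f$ contributes at most $\varepsilon$. We neglect these three terms.

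For $\alpha>0$, we execute Affine$(-1,0)$ and then Affine$(-\alpha,\beta)$.

*Test$(i,\gamma)$.* Go to $(i+1)Q$, then take $\varepsilon=\gamma/Q^{i+3}$. The argument of switch $i$ is now $z+d_i\cdot p$. This switch therefore subtracts $\gamma(d_i,1)$ from $(p,s)$ exactly when the test succeeds.

The ramp and the switches above $i$ are off. The switches below $i$ contribute at most $2\gamma/Q$, and $f$ contributes at most $\gamma/Q^3$. We neglect both. The right wall subtracts $\gamma Q^{m+5-i}$ from $s$, so the new offset is

$$o'=\gamma Q^{m+5-i}-(i+1)Q\in[Q,Q^{m+6}].$$

*Gradient.* Go to $2\Omega$. Now $s\in[\Omega,3\Omega]$, where only the right wall is on. Take the following three steps.

1. The step $\varepsilon=1/Q$ brings $s$ to $z+2\Omega-W$, where only the left wall is on. We neglect its effect on $p$.
2. The step $\varepsilon=1$ replaces $p$ by $p-\nabla f(p)$ and returns $s$ to $z+2\Omega$.
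3. The step $\varepsilon=Q/W$ gives the offset $o'=Q^2-2\Omega$. We neglect its effect on $p$.

After the last instruction, go to $0$.

*Errors.* Let $E_k$ be the distance, in the maximum norm, between the actual and the ideal iterate. We show by induction that $E_k\le\Omega^{-2}$.

Under this hypothesis, $p^k$ lies in $[-8,8]^m$, and the argument of each term of $P$ differs from its ideal value by at most $(m+1)\Omega^{-2}\le1/(2\Omega)$. By regularity, every term that we declared on or off has an argument $y$ of the expected sign, with $|y|/w\ge Q/2$, where $w$ is the width of that term. All steps are at most $1$. Treating these sigmoids as exactly $0$ or $1$ therefore costs at most

$$(m+5)\,Q^{m+8}e^{-Q/2}\le1/Q. \tag{7}$$

Together with the terms neglected above, the total is at most $100\Omega^4/Q$ per iteration.

Once the state of each switch is fixed, an ideal step is of one of three kinds: a translation; an affine map of $s$ with slope at most $\Omega$ in absolute value; or a translation of $s$ together with $p\mapsto p-\nabla f(p)$. The last map is $(1+\sqrt m\,2^L)$-Lipschitz in the maximum norm. Thus each ideal step is $\Omega$-Lipschitz. Adding the rounding error, we obtain

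$$E_{k+1}\le\Omega E_k+101\Omega^4/Q .$$

Since $E_0=0$, this gives $E_{k+1}\le101N\Omega^{N+3}/Q\le\Omega^{-2}$. ∎

The same estimate as (7), with $\phi_w(y)\le we^{y/w}$, shows that $P\le1/Q\le2^{-L}$ on $[-8,8]^m\times[-\frac12,\frac12]$. This proves the last assertion of Theorem 1.

#### Boolean circuits.

Suppose that the register holds an integer. For integers $a$ and $\gamma>0$, the operation

$$\text{“if } z\ge a,\text{ subtract }\gamma\text{”} \tag{8}$$

consists of a shift by $\frac12-a$, the instruction Test$(0,\gamma)$, and the opposite shift. The test has margin at least $\frac12$, and $p$ is unchanged.

**Lemma 2.** *Let a circuit have $k$ inputs, $H$ NAND gates and $k'$ outputs. There is a program of $O(k+H)$ instructions, using numbers of $O(k+H+k')$ bits, which replaces any integer $z\in[0,2^k)$ by the integer whose binary digits are the outputs of the circuit on the digits of $z$. It leaves $p$ unchanged.*

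*Proof.* Number the gates $1,\dots,H$ in topological order, and set $U_v=4^{H-v}2^{k'}$ for $0\le v\le H$. For an input or gate $u$, let $V_u$ be the sum of $U_v$ over all wires from $u$ to a gate $v$, plus the sum of $2^l$ over all output positions $l$ supplied by $u$. Adding $V_u$ to the register will record that $u$ is true.

Each gate has two incoming wires, and

$$\sum_{v'>v}2U_{v'}+(2^{k'}-1)<U_v .$$

Hence, if each $V_u$ is added at most once, the amounts recorded for the gates after $v$ and for the outputs total less than $U_v$. No carry occurs between these fields.

Multiply $z$ by $U_0$. For the input digits $l=k-1,\dots,0$ in turn, execute

$$\text{if } z\ge2^lU_0,\text{ subtract }2^lU_0-V_l ,$$

where $V_l<U_0$ is the number attached to input $l$. This erases the digit, and records it if it was $1$.

Next treat the gates $v=1,\dots,H$ in turn. When gate $v$ is reached, the leading field of $z$ is $n_vU_v$, where $n_v\in\{0,1,2\}$ is its number of true inputs. Execute

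$$\text{add }V_v;\qquad\text{if }z\ge2U_v,\text{ subtract }2U_v+V_v;\qquad\text{if }z\ge U_v,\text{ subtract }U_v .$$

This erases the leading field, and leaves $V_v$ recorded exactly when $n_v<2$, that is, when the gate is true. At the end only the output digits remain. ∎

#### Reading and writing the prices.

Fix an integer $B\ge2$, and let $\mathcal G$ be the set of points of $[-1,1]^m$ whose coordinates are multiples of $2^{-B}$. A *gradient method* is a deterministic algorithm which makes $K$ queries $\pi\in\mathcal G$ and then outputs a point $\pi^{\rm out}\in\mathcal G$. To each query it receives some answer $h\in2^{-B}\mathbb Z^m$ with

$$\|h-\nabla f(\pi)\|_\infty\le2^{2L+2-B}. \tag{9}$$

**Lemma 3.** *Suppose that $B$, $K$ and the running time of a gradient method are polynomial in $L$. In time polynomial in $L+r$, one can compute $\Omega$ and draw a random program, independent of $f$, with the following property. With probability at least $1-2^{-r}$, its run is regular and ends with*

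$$p-\pi^{\rm out}\in[0,2^{1-B}]^m,\qquad |z|\le\tfrac14,$$

*where $\pi^{\rm out}$ is the output of the method for some answers satisfying (9).*

*Proof.* Put

$$J=mK(B+3),\qquad r'=r+\lceil\log_2J\rceil,\qquad \omega=2^{-B-r'-3}.$$

Between operations, the register holds a non-negative integer $Z$. A bound on $Z$, and the meaning of each of its digits, are known in advance. We use three operations, valid while $p\in[-2,5]^m$.

*Raise all prices by $\gamma$.* Set $z=Z+10m$ and execute Test$(m+1,\gamma)$. The test succeeds with margin at least $5m$. A shift then restores $Z$.

*Write.* Suppose that $Z<2^{k+1}$ and $0<\gamma\le2$. Set $z=20(Z-2^k+\frac12)$ and execute Test$(j,\gamma)$, where $1\le j\le m$. Since $|z|\ge10$, the test succeeds exactly when the digit of $Z$ of weight $2^k$ is $1$. In that case $z$ is still at least $8$ afterwards.

Now execute Test$(0,\,20\cdot2^k-\gamma)$ and invert the initial affine map. The net effect is to erase the leading digit of $Z$, and to lower $p_j$ by $\gamma$ if that digit was $1$.

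*Read.* Suppose that $Z<2^k$ and $-B\le l\le2$. The threshold is $\theta=2^l+\xi$. Here $\xi$ is drawn when the program is written, uniformly among the $2^{r'}$ multiples of $8\omega$ in $[0,2^{-B})$, and independently for each Read.

Set $z=\omega2^{-k}Z-\theta$ and execute Test$(j,2^l)$. If

$$|p_j-\theta|\ge2\omega, \tag{10}$$

then the test has margin at least $\omega$, and it succeeds exactly when $p_j>\theta$. Let $\chi\in\{0,1\}$ indicate success. The price $p_j$ has been lowered by $\chi2^l$. Replacing $z$ by $2^k\omega^{-1}(z+\theta+2^l)$ gives the integer

$$Z+2^{k+l}\omega^{-1}(1-\chi).$$

Thus $\chi$ has been stored in a new digit above those of $Z$.

We now simulate one query. At its start, $p=\rho$ for some remainder $\rho\in[0,2^{1-B}]^m$, and the register contains all digits read so far. This is true initially.

1. Use Lemma 2 to compute the next query $\pi$. Place the binary digits of the numbers $1-\pi_j\in[0,2]$ at the top of the register, and keep the digits read so far below them. The required circuit has polynomial size and can be constructed in polynomial time.
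2. Raise all prices by $1$, and Write these digits with $\gamma=2,1,\dots,2^{-B}$ for each $j$. Now $p=\pi+\rho$.
3. Execute Gradient, and raise all prices by $2$. Now $p\in[0,5]^m$.
4. For each $j$, Read with $l=2,1,\dots,-B$.

In step 4, induction shows that $0\le p_j\le2^l+2^{-B}$ after the Read with index $l$. So we end with $p=\rho'$ for a new remainder $\rho'\in[0,2^{1-B}]^m$.

Let $\tau_j$ be the total subtracted from $p_j$ in step 4. It is determined by the stored digits. The vector $h$ with $h_j=\pi_j+2-\tau_j$ satisfies

$$h-\nabla f(\pi+\rho)=\rho'-\rho .$$

Since $\|\nabla f(\pi+\rho)-\nabla f(\pi)\|_\infty\le2^L\sqrt m\,2^{1-B}$, this $h$ satisfies (9).

After $K$ queries, carry out steps 1 and 2 for $\pi^{\rm out}$, and scale the register down to at most $\frac14$. The prices stay in $[-2,5]^m$ throughout. The number of instructions and the lengths of all constants and register values are polynomially bounded, uniformly in the draws. We can therefore compute a suitable $\Omega\ge1/\omega$ with polynomially many digits.

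It remains to ensure (10). Consider the process described above with each Read replaced by the exact comparison $p_j>\theta$. In that process, the value of $p_j$ at a given Read depends only on $f$ and on the earlier draws. The possible thresholds are $8\omega$ apart, so at most one of them violates (10). There are $J$ Reads, so (10) holds at all of them with probability at least $1-J2^{-r'}\ge1-2^{-r}$. In that event the program follows this process, and its run is regular. ∎

#### Optimality.

We need a gradient method in the sense of Lemma 3, and so one which uses no function values. Set

$$\delta=2^{-4L-5},\qquad \varrho=2^{-5L-9},\qquad B=7L+9 .$$

We use the central-cut ellipsoid method in finite precision [17, Section 3.2], in the following form. It proposes rational points $u^1,u^2,\dots$, and receives for each a non-zero rational vector $h^t$. After a number of rounds polynomial in $m$ and $\log(1/\varrho)$, the set

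$$\{q\in[-1,1]^m:\ h^t\cdot(q-u^t)\le0\text{ for all }t\} \tag{11}$$

contains no ball of radius $\varrho$. Its running time is polynomial in these parameters and in the lengths of the answers.

If $u^t$ is outside $[-1,1]^m$, we answer with the outward normal of a face that it violates. Otherwise we query a nearest point $\pi^t\in\mathcal G$ and pass on the answer $h^t$, stopping if $h^t=0$. Let $I$ be the set of rounds of this second kind. Dummy queries bring the number of queries to a fixed polynomial $K$.

We claim that for every $q\in[-1,1]^m$ some $t\in I$ satisfies

$$h^t\cdot(\pi^t-q)\le\delta/2 .$$

This is clear if some answer is zero. Otherwise, suppose that the claim fails at $q$. The cube $[-1,1]^m$ contains a cube of half-side $\varrho$ all of whose points $q'$ satisfy $\|q'-q\|_\infty\le2\varrho$. For $t\in I$ we have $\|h^t\|_1\le2m$, and so

$$h^t\cdot(q'-u^t)\le-\delta/2+2m(2\varrho+2^{-B})\le0 .$$

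The other cuts are valid on all of $[-1,1]^m$. Hence (11) contains a ball of radius $\varrho$, a contradiction.

By the minimax theorem, there are weights $\lambda_t\ge0$, $t\in I$, with sum $1$, such that

$$\sum_t\lambda_t\,h^t\cdot(\pi^t-q)\le\delta/2\qquad\text{for all }q\in[-1,1]^m .$$

This condition reads $\sum_t\lambda_th^t\cdot\pi^t+\|\sum_t\lambda_th^t\|_1\le\delta/2$, so the weights can be found in polynomial time by linear programming. Put $\bar\pi=\sum_t\lambda_t\pi^t$, and output a nearest point of $\mathcal G$.

By convexity and (9), for every $q\in[-1,1]^m$,

$$f(\bar\pi)-f(q)\le\sum_t\lambda_t\nabla f(\pi^t)\cdot(\pi^t-q)\le\frac\delta2+2m\,2^{2L+2-B}\le\delta .$$

Apply this at the point $\bar\pi+\sigma(q-\bar\pi)$, with $\sigma=2^{-3L-3}$, and use the Lipschitz bound on $\nabla f$. We obtain

$$\nabla f(\bar\pi)\cdot(\bar\pi-q)\le\delta/\sigma+2m2^L\sigma\le2^{-L-1}.$$

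Finally, apply Lemmas 3 and 1 to this method. Both $N$ and $\log Q$ are polynomial in $L+r$. With probability at least $1-2^{-r}$, we have $|s^N|\le\frac12$ and

$$\|p^N-\bar\pi\|_\infty\le2^{-B}+2^{1-B}+\Omega^{-2}\le2^{2-B}.$$

Replacing $\bar\pi$ by $p^N$ changes $\nabla f(\bar\pi)\cdot(\bar\pi-q)$ by at most $3m2^L2^{2-B}\le2^{-L-1}$. This proves the second inequality in (5), and the first is convexity. ∎

**Proof of Theorem 2.**

#### The enlarged program.

Set $T=2^{-3L-1}$, $R=2^L$ and $G=2^{3L+1}$. We have

$$\|\nabla\Phi_T\|_\infty\le G,\qquad \|\nabla^2\Phi_T\|\le\frac1{4T}\sum_iX_i\|a_i\|_2^2\le2^{8L}.$$

Therefore $f(p)=\Phi_T(2Rp)/(2RG)$ satisfies the hypotheses of Theorem 1, with $L'=6L+3$ in place of $L$. After both variables are multiplied by $2R$, iteration (4) becomes gradient descent, with steps $2R\varepsilon_k/G$ and tolerance $\nu=2R/Q$, on

$$\Phi_T(p)+2RG\,P\Big(\frac p{2R},\frac s{2R}\Big). \tag{12}$$

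Each of the $m+5$ added terms has the form $\kappa\,\phi_w(\ell)$, where $\ell=\ell_0-a\cdot(p,s)$ and $\kappa>0$. Now

$$\kappa\,\phi_w(\ell)=\frac{\kappa w}T\,\phi_T\Big(\frac Tw\,\ell\Big).$$

This is the term contributed by a primal variable with bound $\kappa w/T$, objective coefficient $T\ell_0/w$ and column $Ta/w$. Regard $s$ as the price of a new constraint, with right-hand side $0$, in which no original variable appears. Then (12) is the smoothed dual of the enlarged program, and gradient descent on it is exactly (2).

At $(p^*,0)$ all the added arguments $\ell$ are strictly negative. So the enlarged dual function equals $v^*$ there, and the enlarged program has value $v^*$. By complementary slackness, the artificial variables vanish in every optimal solution.

#### Feasibility and duality gap.

Let $p=p^N$ and $x=x^{N+1}$, and put $h=b-Ax=\nabla\Phi_T(p)$. Rescaling (5) and maximizing over $q$ gives

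$$h\cdot p+2R\|h\|_1\le2RG\,2^{-L'}\le2^{-L-1}.$$

As in the duality-gap computation of [3], writing $y_i=y_i(p)$,

$$\Phi(p)-c\cdot x-h\cdot p=\sum_iX_i|y_i|\,g(-|y_i|/T)\le T\sum_iX_i\le2^{-L-1}.$$

Adding these two estimates,

$$v^*\le\Phi(p)\le c\cdot x+2^{-L}-2R\|h\|_1 .$$

On the other hand, $v^*=\Phi(p^*)\ge c\cdot x+h\cdot p^*$, so

$$c\cdot x\le v^*+R\|h\|_1 .$$

The last two displays give $R\|h\|_1\le2^{-L}$, and then all of (6). ∎

**Proof of the Corollary.**

Delete dependent rows of $A$ and give them price zero. The hyperplanes $y_i(p)=0$ then divide the remaining price space into pointed polyhedra, on each of which $\Phi$ is affine. Hence $\Phi$ attains its minimum at a vertex. Cramer's rule and Hadamard's inequality give $\|p^*\|_\infty\le(\sqrt m\,2^L)^m\le2^{2L^2}$. So Theorem 2 applies with $2L^2$ in place of $L$.

There are at most $2^{13L^3}$ instances. Taking $r=14L^3$, one draw succeeds on all of them with probability at least $1-2^{-L}$. Each iteration requires only $n+m+5$ sigmoids, evaluated to polynomially many digits. ∎

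## 3. APPLICATION TO THE TRANSPORTATION PROBLEM

Given supplies $S_i$ and demands $D_j$ with equal totals, we minimize $\sum c_{ij}x_{ij}$ subject to

$$x_{ij}\ge0,\qquad \sum_jx_{ij}=S_i,\qquad \sum_ix_{ij}=D_j .$$

Let $m\le L$ be the total number of sources and destinations. Suppose that the data are real, with $0<S_i,D_j\le2^L$ and $|c_{ij}|\le2^L$. We keep the bounds $X_{ij}=\min\{S_i,D_j\}$ used in [3]. With prices $p_i$ and $q_j$, the shipments are

$$x_{ij}=X_{ij}\,g\big((-c_{ij}-p_i-q_j)/T\big).$$

The problem without the upper bounds has optimal prices whose tight routes contain a spanning tree. If one price is normalized to zero, all are at most $m2^L\le2^{2L}$ in absolute value. These prices also minimize $\Phi$, since the upper bounds are implied by the constraints. Theorem 2 therefore applies with $2L$ in place of $L$.

Thus, after the artificial constraint and variables are added, a number of iterations polynomial in $L+r$ suffices. With probability at least $1-2^{-r}$, the last shipment plan meets all supplies and demands within $2^{-2L}$, and its cost is within $2^{-2L}$ of the optimum. For integer data, rounding this cost gives the exact optimal value. The schedule depends only on $m$, $L$ and $r$, and no assumption is made on the ratios between supplies or on degeneracy.

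## 4. EXAMPLES

### 4.1. Example 1: One Gate

We illustrate Lemma 2 with a single NAND gate. Here $U_0=8$ and $U_1=2$. Each input has $V=2$, and the gate has $V=1$.

| Operation | input 00 | input 01 | input 10 | input 11 |
|---|---|---|---|---|
| initial register | 0 | 1 | 2 | 3 |
| multiply by 8 | 0 | 8 | 16 | 24 |
| if $z\ge16$, subtract 14 | 0 | 8 | 2 | 10 |
| if $z\ge8$, subtract 6 | 0 | 2 | 2 | 4 |
| add 1 | 1 | 3 | 3 | 5 |
| if $z\ge4$, subtract 5 | 1 | 3 | 3 | 0 |
| if $z\ge2$, subtract 2 | 1 | 1 | 1 | 0 |

The same instructions, and hence the same step sizes, treat all four inputs. The branching is done by the sigmoid of switch $0$.

### 4.2. Example 2: Stable Steps Are Exponentially Slow

Call an iteration of (2) *stable* if its price map does not increase Euclidean distances. This is the regime of small steps considered in [3].

Let $L\ge2$, $a=2^{L-1}$ and $X_1=X_2=X=2^L$. Consider the two programs

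$$\max\ \pm x_2\qquad\text{subject to}\qquad ax_1+x_2=a+1,\quad ax_1=a,\quad 0\le x_i\le X .$$

Both satisfy the hypotheses of Theorem 2, and both have the single feasible point $(1,1)$.

**Proposition.** *Run (2) on both programs, with the same artificial variables and constraints (if any), the same starting point, and the same step sizes and temperatures. The temperatures may vary with $k$. If every iteration is stable for the program with the plus sign, and if $\Phi(p^N)-v^*\le\frac14$ for both programs, then $N\ge4^{L-2}$.*

*Proof.* At $p=0$, the variable $x_1$ contributes to the Hessian of the smoothed dual a matrix with eigenvalue $Xa^2/(2T_k)$. All other contributions are positive semidefinite. Stability therefore requires $\varepsilon_k\le4T_k/(Xa^2)$.

The two price maps differ only through $x_2$. Since $g'\le\frac14$, at any common point they differ by at most $\varepsilon_kX/(2T_k)\le2/a^2$. One of them is non-expansive, so the two final price vectors are at distance at most $2N/a^2$.

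On the other hand,

$$\Phi(p)-v^*=\sum_{i=1}^2\big(X\max\{y_i,0\}-y_i\big)\ge|y_2|=|p_1\mp1| .$$

The two final values of $p_1$ must therefore differ by at least $\frac32$. Hence $N\ge3a^2/4\ge4^{L-2}$. ∎

## 5. CONCLUSIONS

With one artificial constraint and $m+5$ artificial variables, a predetermined sequence of positive step sizes turns the sigmoidic algorithm into a polynomial-time method for linear programming. Stable steps cannot do this. In this precise sense, the unstable regime yields the speed-up that was anticipated in [3], and the gain is exponential.

More generally, on the functions of Theorem 1, any polynomial-time gradient method in the sense of Lemma 3 can be replaced by a step-size schedule for the lifted function $f+P$, at polynomial cost.

Three questions remain open:

- Can the artificial variables be dispensed with, for linear programs or for transportation problems?
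- Can the schedule be constructed deterministically? Randomness is used only to ensure (10).
- Does any part of the gain survive at ordinary precision? Our schedule needs polynomially many digits, and the polynomial is large.

## REFERENCES

[1] L. G. Khachiyan, "A polynomial algorithm in linear programming", Soviet Mathematics Doklady 20, 191–194, 1979.

[2] N. Karmarkar, "A new polynomial-time algorithm for linear programming", Combinatorica 4, 373–395, 1984.

[3] J.-C. Culioli and V. Protopopescu, "A New Algorithm for Linear Programming That Is Easy to Implement: Application to the Transportation Problem", ORNL/TM-10929, 1988.

[4] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization", Mathematical Programming, 2025.

[5] B. Grimmer, K. Shu and A. L. Wang, "Accelerated gradient descent via long steps", arXiv:2309.09961, 2023.

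[6] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent", arXiv:2608.10418, 2026.

[7] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent", arXiv:2609.09152, 2026.

[8] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent", arXiv:2611.30100, 2026.

[9] D. Young, "On Richardson's method for solving linear systems with positive definite matrices", Journal of Mathematics and Physics 32, 243–255, 1953.

[10] Yu. Nesterov, "Smooth minimization of non-smooth functions", Mathematical Programming 103, 127–152, 2005.

[11] D. Applegate, O. Hinder, H. Lu and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness", Mathematical Programming 201, 133–184, 2023.

[12] J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu, "Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency", COLT, 2024.

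[13] A.-A. Musat and N. Boumal, "Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression", arXiv:2610.26748, 2026.

[14] C. Moore, "Unpredictability and undecidability in dynamical systems", Physical Review Letters 64, 2354–2357, 1990.

[15] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets", Journal of Computer and System Sciences 50, 132–150, 1995.

[16] E. Abbe and C. Sandon, "Polynomial-time universality and limitations of deep learning", Communications on Pure and Applied Mathematics 76, 2023.

[17] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[18] A. Nemirovski, S. Onn and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure", Mathematics of Operations Research 35, 52–78, 2010.

## APPENDIX

### A.1. Listing of the Step Sizes

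The table summarizes the translation in Lemma 1. The offset starts at $o=Q$, and $W=Q^{m+7}$.

| Instruction | Successive step sizes | New offset |
|---|---|---|
| Affine$(-t,\beta)$, $t>0$ | $\dfrac{o+Q^2}W,\ \ \dfrac{4(1+t)Q}W$ | $(3+4t)Q^2+2(1+t)Q+\beta$ |
| Test$(i,\gamma)$ | $\dfrac{o+(i+1)Q}W,\ \ \dfrac\gamma{Q^{i+3}}$ | $\gamma Q^{m+5-i}-(i+1)Q$ |
| Gradient | $\dfrac{o+2\Omega}W,\ \ \dfrac1Q,\ \ 1,\ \ \dfrac QW$ | $Q^2-2\Omega$ |
| End of program | $\dfrac oW$ | $0$ |

### A.2. Connection with Neural Networks

In the network of [3], the variables $x_i$ are primal neurons and the prices are dual neurons. Our construction adds one dual neuron, $s$, and $m+5$ primal neurons of the same kind as the others. It leaves every existing connection unchanged, and no weight is ever modified. The only signal supplied from outside is the common gain $\varepsilon_k$ of the dual neurons, and this signal does not depend on the problem being solved.
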